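\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}
\def\C{\mathbb C}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The strong Sard property on the Martinet set of an analytic corank-one distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Martinet set of a totally nonholonomic distribution of corank one is the set of points where brackets of length two add no new direction. We prove that if the distribution is real-analytic, on a manifold of any dimension $n\geq 3$, then the horizontal paths which start from a given point and remain in the Martinet set reach a set of Hausdorff dimension at most $n-2$. Locally they sweep out exactly an analytic set. The singularities of the Martinet set are arbitrary. These paths are the singular paths satisfying the Goh condition, and for $n=3$ we obtain a new proof of the strong Sard theorem of Belotto da Silva, Figalli, Parusi\'nski and Rifford. We deduce that, for any smooth metric on such a distribution, the end-points of all singular minimizing paths from a point form a set of dimension at most $n-2$. Both bounds are attained. The proof constructs a function whose derivative along horizontal paths in the Martinet set is controlled by the function itself.
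\end{abstract}

\section{Introduction}\label{Intro}

Consider a connected manifold $M$ of dimension $n\geq 3$ and a smooth subbundle $\Delta$ of $TM$ which is totally nonholonomic, in the sense that its local sections and their iterated Lie brackets span every tangent space. A path $\gamma:[0,1]\to M$ is horizontal if it is absolutely continuous and tangent to $\Delta$ at almost every time. The Chow--Rashevsky theorem provides such a path between any two points. Choose smooth vector fields $X^1,\dots,X^k$ spanning $\Delta$, fix $x\in M$, and associate with a control $u\in L^2([0,1],\R^k)$ the solution of
$$
\dot\gamma(t)=\sum_{i=1}^k u_i(t)\,X^i(\gamma(t)),\qquad \gamma(0)=x.
$$
The end-point map $E^x:u\mapsto\gamma(1)$ is smooth on an open set of controls. The paths given by its critical points are called singular, and we write $\mathcal X^x$ for the set of its critical values. The Sard conjecture predicts that $\mathcal X^x$ is Lebesgue negligible, see \cite{agrachev,montgomery,riffordbook}. It has recently been disproved for $C^\infty$ distributions by Lerario, Rizzi and Tiberio \cite{lrt}, see also \cite{wz}. These counterexamples are not analytic.\\

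In this paper $\Delta$ has corank one, that is, rank $n-1$. Its \emph{Martinet set} is
$$
\Sigma:=\Bigl\{x\in M\ \vert\ \Delta(x)+[\Delta,\Delta](x)\neq T_xM\Bigr\}.
$$
When $n=3$, a non-constant horizontal path is singular exactly when it lies in $\Sigma$. Since $\Sigma$ has dimension at most two, the real question is whether $\mathcal X^x$ is small inside $\Sigma$, and the strong Sard conjecture asks that it have Hausdorff dimension at most one. Zelenko and Zhitomirskii \cite{zz} proved this for generic distributions. Belotto da Silva and Rifford \cite{br} showed that $\mathcal X^x$ has zero area when $\Sigma$ is smooth, and also when $\Delta$ is analytic and tangent to the singular locus of $\Sigma$. The analytic case was then settled by Belotto da Silva, Figalli, Parusi\'nski and Rifford \cite{bfpr}, who proved that the singular paths of bounded length from a point fill a semianalytic curve.\\

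We treat the analytic case in every dimension. For any $n$, the horizontal paths contained in $\Sigma$ are the singular paths which satisfy the Goh condition, and they include every minimizing path which is not normal (see Appendix \ref{APPsing}). For $x\in\Sigma$ we set
$$
\mathcal Y^x:=\Bigl\{\gamma(1)\ \vert\ \gamma:[0,1]\to\Sigma\mbox{ horizontal},\ \gamma(0)=x\Bigr\}.
$$
We fix a complete Riemannian metric on $M$ and denote by $\mathcal Y^{x,L}$ the part of $\mathcal Y^x$ reached by such paths of length at most $L$. The results of \cite{bpr1,bpr2} on corank-one distributions concern Lebesgue measure in $M$, so they give no information on these subsets of the negligible set $\Sigma$. Our first result is the following.

\begin{theorem}\label{THMsard}
Let $\Delta$ be a totally nonholonomic real-analytic distribution of corank one on a real-analytic manifold $M$ of dimension $n\geq3$. For every $x\in\Sigma$ and $L>0$ there is a compact semianalytic set $K$ of dimension at most $n-2$ such that
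$$
\mathcal Y^{x,L}\subset K\subset\mathcal Y^x.
$$
In particular $\mathcal Y^{x,L}$ has finite $(n-2)$-dimensional Hausdorff measure, and $\mathcal Y^x$ has Hausdorff dimension at most $n-2$.
\end{theorem}

For $n=3$ we have $\mathcal Y^x=\mathcal X^x$, and we recover the strong Sard theorem of \cite{bfpr}. For $n\geq4$ singular paths may leave $\Sigma$. We make no claim about those, unless they are minimizing. Given a metric $g$ on $\Delta$, let $\mathcal X^x_{\min}$ be the set of end-points of the singular length-minimizing paths starting at $x$. This set is known to be Lebesgue negligible in corank one, and even in corank two by a theorem of Rifford \cite{riffordsub}. For $n\geq4$ we know of no published general bound on its dimension below $n-1$.

\begin{theorem}\label{THMmin}
Let $M$ and $\Delta$ be as in Theorem \ref{THMsard}, let $g$ be a smooth metric on $\Delta$, and let $x\in M$. Then $\mathcal X^x_{\min}$ has Hausdorff dimension at most $n-2$. If $g$ is analytic and the sub-Riemannian distance is complete, then every bounded part of $\mathcal X^x_{\min}$ lies in a compact subanalytic set of dimension at most $n-2$.
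\end{theorem}

In the complete case the distance from $x$ is locally semiconcave outside the closed set $\mathcal X^x_{\min}$ (see \cite{cr,riffordbook}), so here it is locally semiconcave outside a set of codimension two. Both theorems come from a local description of the horizontal paths in $\Sigma$, which can be read as a Frobenius theorem on a singular set.

\begin{theorem}\label{THMlocal}
Let $M$ and $\Delta$ be as in Theorem \ref{THMsard}. Every $p\in\Sigma$ has an open neighborhood $\mathcal V_p$ in $M$ and a closed real-analytic subset $S_p$ of $\mathcal V_p$ with the following properties:
\begin{itemize}
\item[(i)] $p\in S_p\subset\Sigma$ and $\dim S_p\leq n-2$;
\item[(ii)] an absolutely continuous path $\gamma:[0,1]\to\Sigma\cap\mathcal V_p$ which meets $S_p$ is horizontal if and only if it is contained in $S_p$.
\end{itemize}
\end{theorem}

Three examples show what is involved. First, on $\R^{n-1}_w\times\R_z$ take
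$$
\Delta=\ker\bigl(dz-f(w,z)^2\,dw_1\bigr),
$$
where $f$ is analytic and is a monic polynomial of positive degree in $w_2$. This distribution is totally nonholonomic and $\Sigma$ contains $\{f=0\}$, so any hypersurface singularity can occur in $\Sigma$. For $f=w_2$ and $g=|dw|^2$, the segments in $\{w_2=z=0\}$ are singular and minimizing. Hence the bound $n-2$ is attained in all three theorems.

Second, consider the example of \cite{br}, where $\Delta$ is the kernel of $dz-[y^3/3-x^2y(x+z)]\,dx$ in $\R^3$ and $\Sigma=\{y^2=x^2(x+z)\}$. From each point of the positive $z$-axis, a horizontal arc in $\Sigma$ leads back to that axis at a slightly lower height. Infinite concatenations of these arcs converge to the origin and sweep out a surface. They are compatible with Theorem \ref{THMlocal} only because their length is infinite. So the proof has to be quantitative, and it cannot rely on a first integral.

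Third, analyticity cannot be dropped from Theorems \ref{THMsard} and \ref{THMlocal}. Adding the two vertical coordinates in \cite[Proposition 4.1]{lrt} gives a smooth function $a$ such that, for the kernel of $dz+(y^3/3-a(x)y^2/2)\,dx$ in $\R^3$, the set $\mathcal Y^0$ contains the plane $\{y=0\}$.\\

Let us describe the method. If $\Delta=\ker\alpha$ locally, then $d\alpha=\alpha\wedge\beta$ at the points of $\Sigma$, for an analytic form $\beta$. This is the counterpart for forms of the divergence estimate found in \cite{br}. The proof in \cite{bfpr} combines that estimate with the reduction of planar vector fields, the regularity of their transition maps, and Stokes' formula. In higher dimension the leaves in $\Sigma$ are no longer curves, and a horizontal path moves freely inside them. We keep the use of Stokes' formula, and we construct a function $F$ on $\Sigma$ such that
$$
\Bigl|\frac{d}{dt}F(\gamma(t))\Bigr|\leq C\,|F(\gamma(t))|\,|\dot\gamma(t)|
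$$
along horizontal paths. Its zero set is $S_p$.

The construction has two steps. We first show that, in suitable resolution charts, $\alpha$ takes the form $dG+G\eta$. This is related to the separatrix theorems of Cano and Cerveau \cite{cc} and of Cano and Mattei \cite{cm}. Our proof does not use them, and follows the scheme of the induction on multiplicity in \cite[Section 4]{bm88}. This step is not enough, since a path of finite length may lift to a path of infinite length and may change charts infinitely often. In the second step we integrate $\alpha$ along a Lipschitz contraction of the singular set itself, given by a theorem of Valette \cite{valette12,valette21}. The functions $G$ serve to choose the contraction so that this integral suffers no serious cancellation.\\

In Section \ref{SECproof} we derive Theorems \ref{THMsard} and \ref{THMlocal} from the existence of $F$ (Proposition \ref{PROPmain}). Theorem \ref{THMmin} is proved in Section \ref{SECmin}. The function $F$ is constructed in Section \ref{SECmain}, and the functions $G$ in Section \ref{SECpot}. The two appendices state the known results that we use.

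\section{Proof of Theorems \ref{THMsard} and \ref{THMlocal}}\label{SECproof}

Absolutely continuous paths can be reparametrized to be Lipschitz, and we do so when convenient.

\subsection{First part of the proof}

Here we assume Theorem \ref{THMlocal} and deduce Theorem \ref{THMsard}.

\begin{lemma}\label{LEMgerm}
If $q\in S_p\cap S_{p'}$, then $S_p$ and $S_{p'}$ coincide near $q$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMgerm}]
By Theorem \ref{THMvalette}, every point of $S_p$ close enough to $q$ is joined to $q$ by a Lipschitz path in $S_p\cap\mathcal V_{p'}$. This path is horizontal and meets $S_{p'}$, so it lies in $S_{p'}$. The other inclusion is symmetric.
\end{proof}

\begin{lemma}\label{LEMglobal}
The set $\mathcal Y^{x,L}$ is compact, and each $y\in\mathcal Y^{x,L}$ has a neighborhood $W$ such that $\mathcal Y^{x,L}\cap W\subset S_y$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMglobal}]
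Let $\gamma_l:[0,1]\to\Sigma$ be $L$-Lipschitz horizontal paths starting at $x$. A subsequence converges uniformly to an $L$-Lipschitz path $\gamma$ in $\Sigma$, which is horizontal by weak convergence of the derivatives. This proves compactness. For the second assertion it suffices to show that, along this subsequence, $\gamma_l(1)\in S_{\gamma(1)}$ for large $l$.

Each $t$ has a neighborhood in $[0,1]$ which $\gamma$ maps into $S_{\gamma(t)}$. So there are $0=t_0<\dots<t_m=1$ and points $p_i\in\Sigma$ with $\gamma([t_{i-1},t_i])\subset S_{p_i}$. Put $p_{m+1}=\gamma(1)$. For large $l$ we have $\gamma_l([t_{i-1},t_i])\subset\mathcal V_{p_i}$ for all $i\leq m$. If $\gamma_l(t_{i-1})\in S_{p_i}$, then $\gamma_l(t_i)\in S_{p_i}$ by Theorem \ref{THMlocal}. For large $l$, Lemma \ref{LEMgerm} applied at $\gamma(t_i)$ then gives $\gamma_l(t_i)\in S_{p_{i+1}}$. Since $\gamma_l(0)=x\in S_{p_1}$, the claim follows by induction on $i$.
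\end{proof}

For $y\in\mathcal Y^{x,L}$, choose a closed coordinate ball $W_y\subset\mathcal V_y$ centered at $y$ as in Lemma \ref{LEMglobal}. We take it so small that every point of $S_y\cap W_y$ is joined to $y$ by a Lipschitz path in $S_y$. Then
$$
\mathcal Y^{x,L}\cap W_y\subset S_y\cap W_y\subset\mathcal Y^x.
$$
Finitely many of these balls cover $\mathcal Y^{x,L}$, and the union $K$ of the corresponding sets $S_y\cap W_y$ is as required. A compact semianalytic set of dimension at most $n-2$ has finite $(n-2)$-dimensional measure, and $\mathcal Y^x$ is the union of the $\mathcal Y^{x,L}$ with $L$ an integer. This proves Theorem \ref{THMsard}.\\

We turn to Theorem \ref{THMlocal}. Take analytic coordinates centered at $p$ and an analytic form $\alpha$ with $\Delta=\ker\alpha$. The formula $d\alpha(X,Y)=-\alpha([X,Y])$, for sections $X,Y$ of $\Delta$, shows that $\Sigma=\{\alpha\wedge d\alpha=0\}$. Choose an analytic vector field $V$ with $\alpha(V)=1$ and put $\beta:=i_Vd\alpha$. Since $i_V(\alpha\wedge d\alpha)=d\alpha-\alpha\wedge\beta$, we get
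\begin{equation}\label{EQsigma}
\Sigma=\bigl\{d\alpha=\alpha\wedge\beta\bigr\}\qquad\mbox{near }p.
\end{equation}

\subsection{The case of a homogeneous singularity}

This subsection is only a guide to the general case. Suppose that $\alpha$ is weighted homogeneous, so that $L_{\mathcal E}\alpha=\alpha$ for a field $\mathcal E=\sum\lambda_ix_i\partial_{x_i}$ with all $\lambda_i>0$. Put $F:=\alpha(\mathcal E)$. By Cartan's formula and (\ref{EQsigma}),
$$
\bigl(1+\beta(\mathcal E)\bigr)\,\alpha=dF+F\beta\qquad\mbox{at the points of }\Sigma.
$$
So a path in $\Sigma$ near the origin is horizontal if and only if $\frac{d}{dt}F(\gamma)=-\beta(\dot\gamma)F(\gamma)$. This equation is linear, hence property (ii) of Theorem \ref{THMlocal} holds with $S_p=\Sigma\cap\{F=0\}$.

Here $F(q)$ is the integral of $\alpha$ along the trajectory of $\mathcal E$ from the origin to $q$. These trajectories give a Lipschitz contraction of $\Sigma$, and $\alpha$ keeps a constant sign on each of them. In general we shall find a contraction along which the integral of $|\alpha|$ is comparable with the modulus of a weighted integral of $\alpha$.

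\subsection{Second part of the proof}

The construction is carried out over $\C$.

\begin{proposition}\label{PROPmain}
Let $Z$ be a closed complex analytic subset of an open neighborhood of $0$ in $\C^n$, with $0\in Z$. Let $\alpha,\beta$ be holomorphic $1$-forms on this neighborhood such that $d\alpha=\alpha\wedge\beta$ at every point of $Z$. Then there are an open ball $\mathcal U$ centered at $0$, a closed complex analytic subset $S$ of $\mathcal U$ with $0\in S\subset Z$, a function $F:Z\cap\mathcal U\to\C$ and a constant $C>0$ such that:
\begin{itemize}
\item[(i)] $\alpha$ restricts to zero on every real-analytic submanifold contained in $S$;
\item[(ii)] $S=F^{-1}(0)$, and $F$ is continuous at the points of $S$;
\item[(iii)] every Lipschitz path $\gamma:[s_0,s_1]\to(Z\cap\mathcal U)\setminus S$ with $\alpha(\dot\gamma)=0$ almost everywhere satisfies
$$
|F(\gamma(s_1))|\geq e^{-C\,\mathrm{length}(\gamma)}\,|F(\gamma(s_0))|.
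$$
\end{itemize}
\end{proposition}

Extend the forms of (\ref{EQsigma}) holomorphically and apply the proposition to $Z:=\{d\alpha=\alpha\wedge\beta\}$, whose real points form $\Sigma$. Set $\mathcal V_p:=\mathcal U\cap\R^n$ and $S_p:=S\cap\R^n$.

The analytic set $S_p$ is a countable union of analytic submanifolds, which are tangent to $\Delta$ by (i). A totally nonholonomic distribution has no integral hypersurface, so $\dim S_p\leq n-2$. If $\gamma$ is an absolutely continuous path in $S_p$ and $N$ is one of these submanifolds, then $\dot\gamma(t)$ is tangent to $N$ for almost every $t\in\gamma^{-1}(N)$. Hence $\gamma$ is horizontal.

Conversely, suppose that a horizontal path in $\Sigma\cap\mathcal V_p$ meets both $S_p$ and its complement. After restricting it and possibly reversing it, we may assume that $\gamma([0,1))$ avoids $S_p$ and $\gamma(1)\in S_p$. By (iii), $|F(\gamma(t))|$ is bounded below by a positive constant for $t<1$. This contradicts (ii), and Theorem \ref{THMlocal} is proved.

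\section{Proof of Theorem \ref{THMmin}}\label{SECmin}

We use the facts and notation of Appendix \ref{APPsing}. A minimizing path with no normal lift satisfies the Goh condition, so it lies in $\Sigma$ by Proposition \ref{PROPgoh}. Its end-point is therefore controlled by Theorem \ref{THMsard}.

Now let $\gamma$ be a singular minimizing path from $x$ with a normal lift $\psi$ and an abnormal lift $\nu$. Every $\psi+c\nu$ with $c\in\R$ is again a normal lift, and $\nu(0)$ spans the annihilator of $\Delta(x)$. Fix a hyperplane $P\subset T_x^*M$ complementary to this annihilator, and let $\Phi$ be the restriction of $\exp_x$ to $P$, where it is defined. We can arrange that $\lambda:=\psi(0)\in P$, and then $\gamma(1)=\Phi(\lambda)$. Since $\Phi$ factors smoothly through $E^x$, the image of $D_\lambda\Phi$ is annihilated by $\nu(1)$. Thus $\lambda$ belongs to
$$
A:=\Bigl\{\lambda\in P\ \vert\ \mathrm{Im}\,D_\lambda\Phi\subset\Delta(\Phi(\lambda))\Bigr\}.
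$$

\begin{lemma}\label{LEMnormal}
The set $\Phi(A)$ has Hausdorff dimension at most $n-2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMnormal}]
By the Sard--Federer theorem \cite[3.4.3]{federer}, the points where the smooth map $\Phi$ has rank at most $n-2$ have an image of dimension at most $n-2$. Near any other point, $\Phi$ parametrizes a hypersurface $N=\{\phi=0\}$ with $d\phi\neq0$, and it sends $A$ to points $y$ where $T_yN=\Delta(y)$.

These tangency points are handled by a standard argument (compare \cite[Lemma 2.1]{br}). By total nonholonomicity there is a shortest word with $X^{i_1}\cdots X^{i_r}\phi\,(y)\neq0$, and $r\geq2$. The function $f=X^{i_2}\cdots X^{i_r}\phi$ vanishes at $y$, and its derivative along $X^{i_1}(y)\in T_yN$ does not. So $y$ lies in the $(n-2)$-dimensional submanifold of $N$ where $f=0$ and $d(f|_N)\neq0$. There are only countably many words.
\end{proof}

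This proves the first assertion. Suppose now that $g$ is analytic and complete, and consider the minimizing paths from $x$ of length at most $R$. They stay in a compact set, so their Riemannian lengths are bounded by some $L$. Those without a normal lift end in the set $K$ of Theorem \ref{THMsard}. The other singular ones end in $\Phi(A\cap\{2H\leq R^2\})$. Here $\Phi$ is analytic on all of $P$, the set $A$ is analytic, and $H$ is positive definite on $P$. So this image is compact and subanalytic, and its dimension is at most $n-2$ by Lemma \ref{LEMnormal}. Theorem \ref{THMmin} follows.

\section{Proof of Proposition \ref{PROPmain}}\label{SECmain}

The proof rests on one result of resolution of singularities and three lemmas. We state them and conclude in Section \ref{SSECoverview}, and then prove the lemmas. The letter $C$ denotes constants which may change from line to line.

\subsection{Overview of the proof}\label{SSECoverview}

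\begin{definition}
A family of holomorphic germs $\pi:(\C^{d},0)\to(Z,0)$, where $d$ may depend on $\pi$, \emph{covers} $(Z,0)$ if, however one chooses representatives $\pi:U_\pi\to Z$, the union of finitely many of the sets $\pi(U_\pi)$ is a neighborhood of $0$ in $Z$.
\end{definition}

\begin{definition}
A \emph{potential} of a germ $\omega$ of holomorphic $1$-form at $0\in\C^d$ is a germ of holomorphic function $G$ such that $G(0)=0$ and $\omega=dG+G\eta$ for some germ of holomorphic $1$-form $\eta$.
\end{definition}

\begin{proposition}\label{PROPpot}
There is a family $\mathcal F$ covering $(Z,0)$ such that, for every $\pi\in\mathcal F$, the form $\pi^*\alpha$ has a potential $G_\pi$ which is either zero or a monomial times a unit.
\end{proposition}

This is proved in Section \ref{SECpot}. The potentials need not descend to $Z$, but their moduli do so up to a bounded factor.

\begin{lemma}\label{LEMdelta}
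There are an open ball $\mathcal U_0$ centered at $0$, germs $\pi_1,\dots,\pi_m\in\mathcal F$, and closed balls $B_j$ centered at $0$ near which $\pi_j^*\alpha=dG_j+G_j\eta_j$, such that the sets $\pi_j(B_j)$ cover the compact set $Z_0:=Z\cap\overline{\mathcal U_0}$ and the subanalytic function
$$
\delta(q):=\min\Bigl\{|G_j(a)|\ \vert\ 1\leq j\leq m,\ a\in B_j,\ \pi_j(a)=q\Bigr\},\qquad q\in Z_0,
$$
has the following properties:
\begin{itemize}
\item[(a)] $\delta(0)=0$, and $|G_j(a)|\leq2\delta(\pi_j(a))$ whenever $a\in B_j$ and $\pi_j(a)\in Z_0$;
\item[(b)] for every $\pi\in\mathcal F$ we have $\frac12|G_\pi|\leq\delta\circ\pi\leq2|G_\pi|$ near $0$;
\item[(c)] there is an integer $N\geq1$ such that $\delta(q)\leq2\delta(q')+C|q-q'|^{1/N}$ for all $q,q'\in Z_0$;
\item[(d)] $S:=\{\delta=0\}\cap\mathcal U_0$ is a closed complex analytic subset of $\mathcal U_0$ which satisfies Proposition \ref{PROPmain}(i).
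\end{itemize}
\end{lemma}

\begin{lemma}\label{LEMcontr}
There is a smaller ball $\mathcal U_1$ centered at $0$ such that, with $\Omega:=(Z\cap\mathcal U_1)\setminus S$, there is a Lipschitz map $r:[0,1]\times\Omega\to Z$ satisfying $r(1,q)=q$, $|r(t,q)|=t|q|$ and
\begin{equation}\label{EQvar}
\int_0^1|\partial_tr(t,q)|\,dt\leq C|q|,\qquad\int_0^1\bigl|\alpha(\partial_tr(t,q))\bigr|\,dt\leq C\,\delta(q).
\end{equation}
\end{lemma}

We set $F:=0$ on $S$, and for $q\in\Omega$ we define
$$
\mu(t,q):=\exp\int_0^t\beta(\partial_\tau r(\tau,q))\,d\tau,\qquad F(q):=\int_0^1\mu(t,q)\,\alpha(\partial_tr(t,q))\,dt.
$$
By (\ref{EQvar}),
\begin{equation}\label{EQupper}
|\mu(t,q)-1|\leq C|q|\qquad\mbox{and}\qquad|F(q)|\leq C\,\delta(q).
\end{equation}

\begin{lemma}\label{LEMstokes}
Every Lipschitz path $\gamma:[s_0,s_1]\to\Omega$ satisfies
$$
\Bigl|F(\gamma(s_1))-F(\gamma(s_0))-\int_{s_0}^{s_1}\mu(1,\gamma)\,\alpha(\dot\gamma)\,ds\Bigr|\leq C\int_{s_0}^{s_1}\delta(\gamma)\,|\dot\gamma|\,ds,
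$$
where $C$ does not depend on $\gamma$.
\end{lemma}

We use Lemma \ref{LEMstokes} twice. The first use gives a lower bound for $|F|$: on a smaller ball $\mathcal U$,
\begin{equation}\label{EQlower}
\delta\leq4|F|.
\end{equation}
Since $\mathcal F$ covers $(Z,0)$, it suffices to prove (\ref{EQlower}) at $\pi(a)$, for each fixed $\pi\in\mathcal F$ and all small $a$. Write $G=G_\pi$. If $G(a)=0$, then $\delta(\pi(a))=0$ by (b). Otherwise $G$ is a non-constant monomial times a unit, so that for $0<s\leq1$
$$
G(sa)\neq0,\qquad|G(sa)|+\Bigl|\frac{d}{ds}G(sa)\Bigr|\leq C|G(a)|.
$$
By (b), the path $\gamma(s)=\pi(sa)$ lies in $\Omega$ for $s>0$, and $\delta(\gamma(s))\leq C|G(a)|$. Moreover
$$
|\dot\gamma|\leq C|a|,\qquad\mu(1,\gamma)=1+O(|a|),\qquad\alpha(\dot\gamma)=\frac{d}{ds}G(sa)+O\bigl(|a|\,|G(a)|\bigr).
$$
Apply Lemma \ref{LEMstokes} on $[s_0,1]$ and let $s_0\to0$. Since $F(\gamma(s_0))\to0$ by (\ref{EQupper}) and (b), we obtain
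$$
F(\pi(a))=G(a)\bigl(1+O(|a|)\bigr).
$$
For small $a$ this gives $|F(\pi(a))|\geq\frac12|G(a)|\geq\frac14\delta(\pi(a))$, which proves (\ref{EQlower}).

We restrict $S$ and $F$ to $\mathcal U$. Assertion (i) of Proposition \ref{PROPmain} is (d). Assertion (ii) follows from (\ref{EQupper}), (\ref{EQlower}) and (c). Finally, let $\gamma$ be as in (iii). Applied on all subintervals, Lemma \ref{LEMstokes} and (\ref{EQlower}) show that $F\circ\gamma$ is Lipschitz and that $|\frac{d}{ds}F(\gamma)|\leq C|F(\gamma)|\,|\dot\gamma|$ almost everywhere. Gronwall's lemma gives (iii).

\subsection{Proof of Lemma \ref{LEMdelta}}

Let $\pi^*\alpha=dG+G\eta$, let $a(t)$ be a real-analytic arc with $G(a(0))=0$, and put $f=G\circ a$ and $q=\pi\circ a$. Then
\begin{equation}\label{EQarc}
\alpha(\dot q)=\dot f+f\,\eta(\dot a).
\end{equation}
Hence $f\equiv0$ if and only if $\alpha(\dot q)\equiv0$. Otherwise $\dot f$ and $\alpha(\dot q)$ have the same leading term at $t=0$. So the leading term of $f$ depends only on the arc $q$.

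In particular $G_\pi$ vanishes on $\pi^{-1}(0)$ near $0$. If it did not, curve selection would give an arc from $0$ with $q\equiv0$ and $f\not\equiv0$. For each $\pi\in\mathcal F$ we fix a closed ball $B_\pi$ centered at $0$, near which the potential identity holds, such that $G_\pi=0$ on $B_\pi\cap\pi^{-1}(0)$.

Let $\pi,\pi'\in\mathcal F$, possibly equal. We claim that, for $a\in B_\pi$ and $a'\in B_{\pi'}$,
\begin{equation}\label{EQcomp}
|G_\pi(a)|\leq2|G_{\pi'}(a')|\qquad\mbox{if }\pi(a)=\pi'(a')\mbox{ is close enough to }0.
\end{equation}
Suppose not. Then the semianalytic subset of $B_\pi\times B_{\pi'}$ where $\pi(a)=\pi'(a')$ and $|G_\pi(a)|>2|G_{\pi'}(a')|$ has a limit point lying over $0$. Both potentials vanish at that point. Curve selection gives an analytic arc $(a(t),a'(t))$ which starts there and lies in this subset for $t>0$. By (\ref{EQarc}), the functions $G_\pi(a(t))$ and $G_{\pi'}(a'(t))$ have the same leading term, a contradiction.

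Choose $\pi_1,\dots,\pi_m\in\mathcal F$, with $B_j=B_{\pi_j}$, so that the sets $\pi_j(\frac12B_j)$ cover a neighborhood of $0$ in $Z$. Choose $\mathcal U_0$ so small that they cover $Z_0$ and that (\ref{EQcomp}) holds over $Z_0$ for all pairs $\pi_i,\pi_j$. Then (a) and (b) follow from (\ref{EQcomp}).

For (c), consider the compact semianalytic set of pairs $(a,a')\in B_i\times B_j$ with $\pi_i(a),\pi_j(a')\in Z_0$. The continuous subanalytic function $\max\{|G_i(a)|-2|G_j(a')|,0\}$ vanishes wherever $\pi_i(a)=\pi_j(a')$. By the \L ojasiewicz inequality it is at most $C|\pi_i(a)-\pi_j(a')|^{1/N}$. This gives (c).

For (d), let $Y$ be the disjoint union of the complex analytic sets
$$
Y_j:=\bigl\{a\in\mathrm{int}\,B_j\ \vert\ \pi_j(a)\in\mathcal U_0,\ G_j(a)=0\bigr\}.
$$
The $\pi_j$ define a holomorphic map from $Y$ to $\mathcal U_0$ with image in $S$. If $K\subset\mathcal U_0$ is compact, then the sets $Y_j\cap\frac12B_j\cap\pi_j^{-1}(K)$ are compact, and by (a) the union of their images is $S\cap K$. So $S$ is a closed analytic set by Theorem \ref{THMkuhlmann}.

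Finally let $c(t)$ be a real-analytic arc in $S$. For some $j$, the semianalytic set
$$
\bigl\{(t,a)\ \vert\ t>0,\ a\in B_j,\ \pi_j(a)=c(t),\ G_j(a)=0\bigr\}
$$
has a limit point with $t=0$. Curve selection and (\ref{EQarc}) show that $\alpha(\dot c(t))=0$ for small $t>0$, hence also for $t=0$. Every vector tangent to a real-analytic submanifold of $S$ is of the form $\dot c(0)$, so (d) is proved.

\subsection{Proof of Lemma \ref{LEMcontr}}

We first find a contraction along which $\delta$ grows at most by a constant factor. Estimates of this kind appear in Valette's proofs \cite{valette12,valette21}. We deduce the one we need from the statement of Theorem \ref{THMvalette}, by encoding $\delta$ in a set. In $\C^n\times\R^{2n+1}$ consider the compact subanalytic sets
$$
W:=\bigl\{(q,v)\ \vert\ q\in Z_0,\ \delta(q)^N\leq|v|\leq1\bigr\},\qquad T:=W\cup\bigl(Z_0\times\{0\}\bigr).
$$
Let $R$ be the contraction of $T$ to the origin given by Theorem \ref{THMvalette}, with $\varepsilon$ smaller than $1$ and than the radius of $\mathcal U_0$.

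Inside the open ball of radius $\varepsilon$, the local dimension of $T$ is at least $2n+1$ at the points of $W$. It is at most $2n$ at the points of $T\setminus W=\{\delta>0\}\times\{0\}$. For $t>0$, the map $R(t,\cdot)$ restricts on this ball to a subanalytic homeomorphism between open subsets of $T$. It preserves local dimension, so it preserves $W$ and $T\setminus W$. Thus
$$
R\bigl(t,(q,0)\bigr)=\bigl(r(t,q),0\bigr)
$$
defines a subanalytic Lipschitz map $r$ with values in $Z_0$, for $t\in[0,1]$ and $q\in Z\setminus S$ with $|q|<\varepsilon$. It satisfies $r(1,q)=q$ and $|r(t,q)|=t|q|$.

By (c) we have $\delta(q)^N\leq C|q|$, so we can choose $\mathcal U_1$ such that $|q|+\delta(q)^N<\varepsilon$ on $Z\cap\mathcal U_1$. Let $q\in\Omega$ and pick $v$ with $|v|=\delta(q)^N$. The point $(q',v'):=R(t,(q,v))$ lies in $W$, and the Lipschitz property of $R$ gives
$$
|q'-r(t,q)|+\delta(q')^N\leq|q'-r(t,q)|+|v'|\leq C\,\delta(q)^N.
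$$
By (c) again,
\begin{equation}\label{EQmono}
\delta(r(t,q))\leq C\,\delta(q)\qquad\forall t\in[0,1],\ \forall q\in\Omega.
\end{equation}

By subanalytic choice, we can write $r(t,q)=\pi_j(a)$, where the index $j$ and the point $a\in B_j$ are subanalytic functions of $(t,q)$. By uniform monotonicity, for each $q$ we can cut $[0,1]$ into intervals, in number bounded independently of $q$, with the following property. In the interior of each interval $j$ is constant, $a$ is $C^1$, and the real coordinates of $a$, of $G_j(a)$ and of $r$ are monotone in $t$.

Since $|r|\leq|q|$, the first inequality of (\ref{EQvar}) follows. On each interval we have
$$
\alpha(\partial_tr)=\frac{d}{dt}G_j(a)+G_j(a)\,\eta_j(\dot a),
$$
and $|G_j(a)|\leq C\delta(q)$ by (a) and (\ref{EQmono}). By monotonicity, the variation of $G_j(a)$ on the interval is at most $C\delta(q)$, and the length of $a$ is at most $C$. Summing over the intervals gives the second inequality.

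\subsection{Proof of Lemma \ref{LEMstokes}}

We may assume that $\gamma$ is parametrized by arc length. The map $\Gamma(s,t):=r(t,\gamma(s))$ sends $[s_0,s_1]\times[0,1]$ into $Z$, its Lipschitz constant is bounded independently of $\gamma$, and $\Gamma(s,0)=0$. Recall that Stokes' formula holds for the pull-back of a smooth form by a Lipschitz map of a rectangle, as one sees by mollification. Put
$$
b(s,t):=\int_0^t\beta(\partial_\tau\Gamma(s,\tau))\,d\tau,
$$
so that $e^{b(s,t)}=\mu(t,\gamma(s))$. Stokes' formula for $\beta$ on $[s,s']\times[0,t]$ gives $|b(s',t)-b(s,t)|\leq C|s'-s|$, because $\beta$ and $d\beta$ are bounded. Hence $b$ is Lipschitz, again with a uniform constant.

Now consider the form $e^w\alpha$ on $\mathcal U_0\times\C$, where $w$ is the last coordinate. At the points of $Z\times\C$,
$$
d(e^w\alpha)=e^w\,(dw-\beta)\wedge\alpha.
$$
Pull this back by the Lipschitz map $(\Gamma,b)$. Since $\partial_tb=\beta(\partial_t\Gamma)$ almost everywhere, Stokes' formula reads
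\begin{multline*}
F(\gamma(s_1))-F(\gamma(s_0))-\int_{s_0}^{s_1}\mu(1,\gamma)\,\alpha(\dot\gamma)\,ds\\
=\int_{s_0}^{s_1}\!\!\int_0^1e^{b}\,\bigl(\partial_sb-\beta(\partial_s\Gamma)\bigr)\,\alpha(\partial_t\Gamma)\,dt\,ds.
\end{multline*}
The factor in front of $\alpha(\partial_t\Gamma)$ is bounded, so (\ref{EQvar}) yields the lemma.

\section{Potentials and resolution of singularities}\label{SECpot}

It remains to prove Proposition \ref{PROPpot}. In this section all functions, forms and maps are holomorphic germs at the origin, unless a domain is given.

\subsection{Covering families and admissible forms}

The following rules are immediate from the definition of a covering family.
\begin{itemize}
\item[(C1)] If $\sigma$ is a proper holomorphic map from a manifold onto a neighborhood of $0$ in $Z$, then its germs at the points of $\sigma^{-1}(0)$ cover $(Z,0)$.
\item[(C2)] If each member of a covering family is composed with the members of a family covering its source, the result is a covering family.
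\item[(C3)] If the germs $\pi$ cover $(\C^{d-1},0)$, then the germs $\pi\times\mathrm{id}_{\C}$ cover $(\C^d,0)$.
\item[(C4)] A member $\pi$ of a covering family may be replaced by $\iota$ if $\pi=\iota\circ\pi'$ for some germ $\pi'$ preserving the origin.
\end{itemize}
By (C1) and Theorem \ref{THMhironaka}, any non-zero ideal $(f_1,\dots,f_l)$ on $(\C^d,0)$ is generated by a monomial after pull-back by each member of some covering family of germs $(\C^d,0)\to(\C^d,0)$. Since the ring is local, one of the $f_i$ then divides all the others.

We call a $1$-form $\omega$ on $(\C^d,0)$ \emph{admissible} if $d\omega=\omega\wedge\beta$ for some holomorphic $\beta$. Admissibility and the existence of a potential are preserved by pull-back. They are also preserved by multiplication by a unit $u$, because
$$
d(u\omega)=u\omega\wedge\Bigl(\beta-\frac{du}{u}\Bigr),\qquad u\,(dG+G\eta)=d(uG)+uG\Bigl(\eta-\frac{du}{u}\Bigr).
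$$

\begin{lemma}\label{LEMeuler}
Let $\mathcal E$ be the radial vector field of $\C^d$. If $\omega$ is admissible and $\omega(\mathcal E)=0$, then $\omega=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMeuler}]
Cartan's formula gives $L_{\mathcal E}\omega=-\beta(\mathcal E)\,\omega$. Suppose that the first non-zero homogeneous part $\omega_l$ of $\omega$ has coefficients of degree $l$. In that degree the left side is $(l+1)\omega_l$ and the right side is zero, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{PROPpot}}

By Theorem \ref{THMhironaka} and (C1), the germ $(Z,0)$ has a covering family, and the pull-backs of $\alpha$ are admissible. A non-zero potential becomes a monomial times a unit after a further covering. By (C2), it is therefore enough to prove the next lemma.

\begin{lemma}\label{LEMpot}
For every admissible form $\omega$ on $(\C^d,0)$ there is a covering family of germs $\pi:(\C^d,0)\to(\C^d,0)$ such that every $\pi^*\omega$ has a potential.
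\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMpot}]
We argue by induction on $d$. The zero form has the potential $0$, which settles the case $d=0$. If $\omega\neq0$, then by Lemma \ref{LEMeuler} its restriction to some line through the origin is not zero. So there are coordinates $(y,z)\in\C^{d-1}\times\C$ in which
\begin{equation}\label{EQhyp}
\omega(\partial_z)=b(y)\,a(y,z),\qquad a(0,\cdot)\mbox{ has finite order }e\mbox{ at }0,
\end{equation}
with $b=1$. We prove the lemma for all admissible forms satisfying (\ref{EQhyp}), with $b$ arbitrary, by a second induction on $e$.

By a \emph{base change} we mean the pull-back by $\pi\times\mathrm{id}_{\C}$, where $\pi$ runs over a covering family of germs $(\C^{d-1},0)\to(\C^{d-1},0)$. Base changes are allowed by (C2) and (C3), and they do not alter $a(0,\cdot)$.

\medskip\noindent
\emph{Step 1: preparation.} Multiplying $\omega$ by the unit $\exp\int_0^z\beta(\partial_z)\,dz$, we may assume that $\beta(\partial_z)=0$. If $e\geq1$, the equation $\partial_z^{e-1}a=0$ defines a graph $z=\tau(y)$ through the origin. Replacing $z$ by $z-\tau(y)$, which does not change $\partial_z$, we may then also assume that
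\begin{equation}\label{EQtsch}
\partial_z^{e-1}a(y,0)=0.
\end{equation}
Write $\omega=ba\,dz+\omega'$, where $\omega'$ involves only the $dy_i$, as does $\beta$. Contracting $d\omega=\omega\wedge\beta$ with $\partial_z$ gives $\partial_z\omega'=d_y(ba)+ba\,\beta$. Integrating the coefficients in $z$, we obtain
$$
\omega=\omega_0+d(bA)+b\,\Theta,\qquad A:=\int_0^za\,dz,\qquad\Theta:=\int_0^za\,\beta\,dz,
$$
where $\omega_0$ is the restriction of $\omega$ to $\{z=0\}$ and $\Theta$ involves only the $dy_i$.

The form $\omega_0$ is admissible in dimension $d-1$. So after a base change we have $\omega_0=dG_0+G_0\eta_0$ with $G_0(0)=0$. After another one, one of the functions $b$ and $G_0$ divides the other.

Suppose first that $b=G_0w$. Then $G:=G_0+bA=G_0(1+wA)$ is $G_0$ times a unit, and $\omega=dG+G_0(\eta_0+w\Theta)$. So $G$ is a potential. In the remaining case $b\neq0$ and $G_0=b\,c_0$ with $c_0(0)=0$, and we have
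\begin{equation}\label{EQprep}
\omega=d(bQ)+b\,\theta,\qquad Q:=c_0+A,\qquad\theta:=c_0\eta_0+\Theta.
\end{equation}

\medskip\noindent
\emph{Step 2: the case $e=0$.} After a base change, $b$ is a monomial $y^k$ times a unit, which we absorb into $Q$ and $\theta$. Since $Q(0)=0$ and $\partial_zQ(0)\neq0$, we can use $(y,Q)$ as coordinates and write $\theta=\sum_i\theta_i(y,Q)\,dy_i$. Consider the equation
$$
\sigma(y)=-\int_0^1t^{|k|}\sum_iy_i\,\theta_i\bigl(ty,\sigma(ty)\bigr)\,dt.
$$
Fix a small $\varepsilon_0>0$. If $\varepsilon$ is small enough, the right side is a contraction of the space of holomorphic functions on $\{|y|<\varepsilon\}$ bounded by $\varepsilon_0$. So there is a holomorphic solution $\sigma$, and $\sigma(0)=0$.

The restriction of $\omega$ to the graph $\{Q=\sigma(y)\}$ is the admissible form
$$
\hat\omega=d(y^k\sigma)+y^k\sum_i\theta_i(y,\sigma(y))\,dy_i.
$$
The equation says that $-y^k\sigma$ is the integral of the last term along the segment from $0$ to $y$. Hence $\hat\omega(\mathcal E)=0$, and $\hat\omega=0$ by Lemma \ref{LEMeuler}. Subtracting this from (\ref{EQprep}), we get
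$$
\omega=d\bigl(y^k(Q-\sigma)\bigr)+y^k\sum_i\bigl(\theta_i(y,Q)-\theta_i(y,\sigma)\bigr)\,dy_i.
$$
The last term is divisible by $y^k(Q-\sigma)$, which is therefore a potential.

\medskip\noindent
\emph{Step 3: the case $e\geq1$.} By (\ref{EQhyp}) and (\ref{EQtsch}),
$$
Q=\sum_{i=0}^{e-1}c_i(y)\,z^i+v(y,z)\,z^{e+1},\qquad c_i(0)=0,\quad v(0)\neq0.
$$
If all the $c_i$ vanish identically, then $a$ is divisible by $z^e$ and $\theta$ is divisible by $z^{e+1}$. In this case $bQ$ is a potential.

Otherwise put $D=(e+1)!$. After a base change, the ideal generated by the powers $c_i^{D/(e+1-i)}$ is generated by a monomial. After the further base change $y_j\mapsto y_j^D$, it is generated by $\rho^D$ for some monomial $\rho(y)$ with $\rho(0)=0$. By unique factorization,
$$
c_i=\rho^{e+1-i}\,\hat c_i\quad\mbox{for all }i,\qquad\hat c_i(0)\neq0\quad\mbox{for some }i.
$$
Let $J$ be the ideal $(\rho,z)$. Then $c_0$ and $Q$ belong to $J^{e+1}$, and $a=\partial_zQ$ belongs to $J^e$. Integration from $0$ to $z$ maps $J^e$ into $J^{e+1}$, so the coefficients of $\theta$ lie in $J^{e+1}$. By (\ref{EQprep}), it follows that
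\begin{equation}\label{EQcrit}
\mbox{if }Q\circ\pi\mbox{ generates }\pi^*J^{e+1},\mbox{ then }(bQ)\circ\pi\mbox{ is a potential of }\pi^*\omega.
\end{equation}

Take a covering family on which $J$ becomes principal. A member $\pi$ is of one of two kinds.

If $\rho\circ\pi$ does not divide $z\circ\pi$, then $\rho\circ\pi=w\,(z\circ\pi)$ with $w(0)=0$. After pull-back,
$$
Q=z^{e+1}\Bigl(v+\sum_i\hat c_i\,w^{e+1-i}\Bigr).
$$
The last factor is a unit, so (\ref{EQcrit}) applies.

If $\rho\circ\pi$ divides $z\circ\pi$, then $\pi$ factors through the germ
$$
\iota(y,\xi)=\bigl(y,\rho(y)(\xi_0+\xi)\bigr)
$$
for some $\xi_0\in\C$. By (C4) we replace $\pi$ by $\iota$. Now $\iota^*J=(\rho)$ and $Q\circ\iota=\rho^{e+1}\hat Q$, where
$$
\hat Q(0,\xi)=P(\xi_0+\xi),\qquad P(\zeta):=v(0)\,\zeta^{e+1}+\sum_{i=0}^{e-1}\hat c_i(0)\,\zeta^i.
$$
If $P(\xi_0)\neq0$, then (\ref{EQcrit}) applies again. Suppose that $P(\xi_0)=0$. The $e+1$ roots of $P$ add up to zero and are not all zero, so $\xi_0$ has multiplicity at most $e$. Since $\theta$ involves only the $dy_i$, we have
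$$
(\iota^*\omega)(\partial_\xi)=b\,\rho^{e+1}\,\partial_\xi\hat Q,
$$
and $\partial_\xi\hat Q(0,\cdot)$ has order at most $e-1$ at $0$. Thus $\iota^*\omega$ satisfies (\ref{EQhyp}) with a smaller value of $e$. The induction hypothesis and (C2) complete the proof.
\end{proof}

\appendix

\section{Singular paths and the Goh condition}\label{APPsing}

The following facts can be found in \cite{abb,riffordbook}. Let $h^i(\psi)=\psi\cdot X^i$ on $T^*M$, and let $\vec h^i$ be its Hamiltonian vector field. An \emph{abnormal lift} of a horizontal path with control $u$ is a nowhere vanishing absolutely continuous lift $\nu$ to $T^*M$ such that $\dot\nu=\sum u_i\vec h^i(\nu)$ and $h^i(\nu)=0$ for all $i$. A path is singular if and only if it has an abnormal lift, and then $\nu(1)$ annihilates the image of $D_uE^x$. The path satisfies the \emph{Goh condition} if some abnormal lift annihilates $[\Delta,\Delta]$ at all times.

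Given a metric $g$ on $\Delta$, the $X^i$ can be chosen so that the sub-Riemannian Hamiltonian is $H=\frac12\sum(h^i)^2$. A \emph{normal lift} is a lift $\psi$ which is a trajectory of the Hamiltonian field of $H$. The exponential map $\exp_x$ sends $\psi(0)\in T^*_xM$ to the end-point of the path. The control $u_i=h^i(\psi)$ depends smoothly on $\psi(0)$, so $\exp_x$ factors smoothly through $E^x$. Minimizing paths are parametrized with constant speed. By a theorem of Agrachev and Sarychev \cite{as}, a minimizing path with no normal lift satisfies the Goh condition.

\begin{proposition}\label{PROPgoh}
If $\Delta$ has corank one, a horizontal path satisfies the Goh condition if and only if it is contained in $\Sigma$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{PROPgoh}]
A non-zero covector annihilating $\Delta+[\Delta,\Delta]$ exists only over $\Sigma$, and over $\Sigma$ every covector annihilating $\Delta$ annihilates $[\Delta,\Delta]$. So it suffices to find an abnormal lift of a horizontal path $\gamma$ in $\Sigma$. Locally, $\nu=\mu\,\alpha(\gamma)$ with $\mu\neq0$ is an abnormal lift exactly when $\dot\mu\,\alpha+\mu\,i_{\dot\gamma}d\alpha=0$. By (\ref{EQsigma}) this is the linear equation $\dot\mu=\beta(\dot\gamma)\mu$. Its local solutions are unique up to constant factors, so they can be patched along $\gamma$.
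\end{proof}

\section{Tools from analytic and subanalytic geometry}\label{APPtools}

All subanalytic sets and graphs used in Section \ref{SECmain} are bounded, so they are definable in the o-minimal structure of globally subanalytic sets. We use four classical facts about them, see \cite{bm88,dm}.
\begin{itemize}
\item \emph{Curve selection.} Each point in the closure of a subanalytic set is the origin of a real-analytic arc which lies in the set for small positive times.
\item \emph{\L ojasiewicz inequality.} If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1$ vanishes on $\{f_2=0\}$, then $|f_1|\leq C|f_2|^{1/N}$ for some $C$ and $N$.
\item \emph{Choice.} A subanalytic surjection has a subanalytic section.
\item \emph{Uniform monotonicity.} For a subanalytic map $f:[0,1]\times\Omega\to\R^l$, the interval $[0,1]$ can be cut, for each $q\in\Omega$, into a uniformly bounded number of intervals in whose interior $f(\cdot,q)$ is $C^1$ with monotone components.
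\end{itemize}
We also use the following three theorems. The first is a part of Valette's Lipschitz conic structure theorem.

\begin{theorem}[Valette \cite{valette21}, see also \cite{valette12}]\label{THMvalette}
Let $T\subset\R^l$ be a subanalytic set containing $0$, and write $T_\varepsilon=\{q\in T\ \vert\ |q|\leq\varepsilon\}$. For every small $\varepsilon>0$ there is a subanalytic Lipschitz map $R:[0,1]\times T_\varepsilon\to T_\varepsilon$ such that $R(1,q)=q$ and $|R(t,q)|=t|q|$, and such that $R(t,\cdot)$ is a homeomorphism from $T_\varepsilon$ onto $T_{t\varepsilon}$ for each $t>0$.
\end{theorem}

\begin{theorem}[Kuhlmann \cite{kuhlmann}, see also \cite{whitney}]\label{THMkuhlmann}
Let $f$ be a holomorphic map from a second countable reduced complex space $Y$ to an open set $\mathcal U\subset\C^n$. Suppose that for every compact $K\subset\mathcal U$ there is a compact $K'\subset Y$ with $f(K')=K\cap f(Y)$. Then $f(Y)$ is a closed complex analytic subset of $\mathcal U$.
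\end{theorem}

\begin{theorem}[Hironaka \cite{hironaka}, see also \cite{bm97}]\label{THMhironaka}
Every point of a complex analytic set has a neighborhood which is the image of a complex manifold under a proper holomorphic map. For every non-zero ideal of germs on $(\C^d,0)$ there is a proper modification of a neighborhood of $0$ by a $d$-dimensional manifold on which the pulled-back ideal is locally generated by a monomial in suitable coordinates.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{agrachev} A.~Agrachev, Some open problems, in \emph{Geometric control theory and sub-Riemannian geometry}, Springer INdAM Ser. 5 (2014), 1--13.

\bibitem{abb} A.~Agrachev, D.~Barilari, U.~Boscain, \emph{A comprehensive introduction to sub-Riemannian geometry}, Cambridge University Press, 2020.

\bibitem{as} A.~Agrachev, A.~Sarychev, Sub-Riemannian metrics: minimality of abnormal geodesics versus subanalyticity, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 377--403.

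\bibitem{bfpr} A.~Belotto da Silva, A.~Figalli, A.~Parusi\'nski, L.~Rifford, Strong Sard conjecture and regularity of singular minimizing geodesics for analytic sub-Riemannian structures in dimension 3, \emph{Invent. Math.} 229 (2022), 395--448.

\bibitem{bpr1} A.~Belotto da Silva, A.~Parusi\'nski, L.~Rifford, Abnormal singular foliations and the Sard conjecture for generic co-rank one distributions, \emph{Rev. Mat. Iberoam.} 41 (2025), 1599--1628.

\bibitem{bpr2} A.~Belotto da Silva, A.~Parusi\'nski, L.~Rifford, The analytic minimal rank Sard conjecture, arXiv:2208.01392.

\bibitem{br} A.~Belotto da Silva, L.~Rifford, The Sard conjecture on Martinet surfaces, \emph{Duke Math. J.} 167 (2018), 1433--1471; arXiv:1608.04122.

\bibitem{bm88} E.~Bierstone, P.~Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{bm97} E.~Bierstone, P.~Milman, Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant, \emph{Invent. Math.} 128 (1997), 207--302.

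\bibitem{cr} P.~Cannarsa, L.~Rifford, Semiconcavity results for optimal control problems admitting no singular minimizing controls, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 25 (2008), 773--802.

\bibitem{cc} F.~Cano, D.~Cerveau, Desingularization of non-dicritical holomorphic foliations and existence of separatrices, \emph{Acta Math.} 169 (1992), 1--103.

\bibitem{cm} F.~Cano, J.-F.~Mattei, Hypersurfaces int\'egrales des feuilletages holomorphes, \emph{Ann. Inst. Fourier} 42 (1992), 49--72.

\bibitem{dm} L.~van den Dries, C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{federer} H.~Federer, \emph{Geometric measure theory}, Springer, 1969.

\bibitem{hironaka} H.~Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II, \emph{Ann. of Math.} 79 (1964), 109--326.

\bibitem{kuhlmann} N.~Kuhlmann, \"Uber holomorphe Abbildungen komplexer R\"aume, \emph{Arch. Math.} 15 (1964), 81--90.

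\bibitem{lrt} A.~Lerario, L.~Rizzi, D.~Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

\bibitem{montgomery} R.~Montgomery, \emph{A tour of subriemannian geometries, their geodesics and applications}, American Mathematical Society, 2002.

\bibitem{riffordbook} L.~Rifford, \emph{Sub-Riemannian geometry and optimal transport}, Springer, 2014.

\bibitem{riffordsub} L.~Rifford, Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry, \emph{J. \'Ec. polytech. Math.} 10 (2023), 1195--1244.

\bibitem{valette12} G.~Valette, $L^\infty$ cohomology is intersection cohomology, \emph{Adv. Math.} 231 (2012), 1818--1842.

\bibitem{valette21} G.~Valette, Poincar\'e duality for $L^p$ cohomology on subanalytic singular spaces, \emph{Math. Ann.} 380 (2021), 789--823.

\bibitem{wz} B.~Wang, I.~Zelenko, An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080.

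\bibitem{whitney} H.~Whitney, \emph{Complex analytic varieties}, Addison-Wesley, 1972.

\bibitem{zz} I.~Zelenko, M.~Zhitomirskii, Rigid paths of generic 2-distributions on 3-manifolds, \emph{Duke Math. J.} 79 (1995), 281--307.

\end{thebibliography}

\end{document}
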